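# OPTIMAL RATE AND OPTIMAL RADIUS FOR ACCELERATED HARD THRESHOLDING IN LOW-RANK MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vu and Raich showed that iterative hard thresholding (IHT) with Nesterov momentum completes a rank-$r$ matrix $M$ at the local rate $1-\sigma$, where $\sigma$ measures how well the observed entries determine $M$. Their theorem needs the value of $\sigma$ and leaves the region of convergence unspecified. Under the same hypothesis, we give a restarted method that does not use $\sigma$ and converges from a ball of radius $\sigma\sigma_r(M)/(1+\eta+3\sigma)$, for any chosen $\eta\in(0,1]$. On this whole ball it attains a rate $\rho\le(1-\sigma)/(1+\sigma)$, up to a dimension-free lower-order term in the iteration count. We obtain the same radius for the Nesterov iteration itself. Two families of completion problems show that the rate is optimal in a wide class of methods, and that as $\sigma,\eta\to0$ the radius, including its constant, is optimal among all methods.

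***Index Terms***— Matrix completion, iterative hard thresholding, adaptive restart, region of convergence, lower bounds.

## 1. INTRODUCTION

Recommender systems and system identification both call for filling in a low-rank matrix from some of its entries. Suppose $M\in\mathbb R^{m\times n}$ has rank $r$ and is observed on an index set $\mathcal S$. The matrix completion problem (MCP) is

$$\text{find } X \quad\text{s.t.}\quad \operatorname{rank}(X)\le r,\qquad X_{ij}=M_{ij}\ \ \forall (i,j)\in\mathcal S. \tag{1}$$

Convex relaxation solves (1) under random sampling [2]. IHT [3] is a cheaper alternative that alternates a gradient step with a truncated singular value decomposition (SVD). For any fixed $\mathcal S$, its local behavior depends on a single number $\sigma$, and its rate with unit step size is $1-\sigma^2$ [4, 5]. Vu and Raich [1] improved the rate to $1-\sigma$ with a momentum tuned to $\sigma$. Since $\sigma$ is unknown in practice, they also proposed a restart heuristic based on [6], which they supported by experiments.

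Later work found faster tuned schemes [7–10], again through an analysis near the solution. This leaves open how far from $M$ acceleration can be guaranteed, and whether the best rate can be had on that entire region without tuning.

We answer both questions with three results:

1. A restarted method that needs no knowledge of $\sigma$ attains the optimal rate on a ball of asymptotically optimal radius (Theorem 3).
2. The iteration of [1], with a suitable restart test, is accelerated on the same ball (Theorem 4).
3. Matching lower bounds hold for the radius and for the rate (Theorems 5 and 6).

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\sigma_r=\sigma_r(M)$ for the smallest nonzero singular value of $M$. We assume $1\le r<\min(m,n)$ and $\mathcal S^c\ne\emptyset$.

**Definition 1.** The matrix $X_{\mathcal S}$ agrees with $X$ on $\mathcal S$ and is zero elsewhere. Let $\mathcal U$ be the space of matrices supported on $\mathcal S^c$. A matrix $Y$ is *feasible* if $Y-M\in\mathcal U$. The projection onto the feasible matrices is $\mathcal P_{M,\mathcal S}(X)=X_{\mathcal S^c}+M_{\mathcal S}$.

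**Definition 2.** Let $\mathcal P_r(Y)$ be a best approximation of $Y$ of rank at most $r$, and let $d(Y)=\|Y-\mathcal P_r(Y)\|$. If $X$ has rank $r$ and compact SVD $U\Sigma V^T$, the normal and tangent projections at $X$ are

$$\mathcal N_XZ=(I-UU^T)Z(I-VV^T),\qquad \mathcal T_XZ=Z-\mathcal N_XZ .$$

**Definition 3.** With $Z$ ranging over matrices of unit norm, set

$$\sigma=\min_{Z\in\mathcal U}\|\mathcal N_MZ\|,\qquad \ell_1=\max_{Z\in\mathcal U}\|\mathcal N_MZ\|,\qquad \ell_2=\max_Z\|[\mathcal T_MZ]_{\mathcal S}\|,$$

$$\ell=\min(\ell_1,\ell_2),\qquad \rho=\frac{\ell-\sigma}{\ell+\sigma}.$$

In the notation of [1], $\sigma=\sigma_{\min}(S_c(V_2\otimes U_2))$, and the full (row) rank hypothesis made there is $\sigma>0$. We have $\sigma\le\ell\le1$ (Appendix A), so $\rho\le(1-\sigma)/(1+\sigma)$. Starting points are taken to be feasible. This costs nothing, because $\mathcal P_{M,\mathcal S}$ does not increase the distance to $M$.

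## 3. BACKGROUND

### 3.1. Plain IHT versus accelerated IHT

Plain IHT is the iteration $Y^{(k)}=\mathcal P_{M,\mathcal S}(\mathcal P_r(Y^{(k-1)}))$.

**Theorem 1.** *(Restated from [5]) There is an absolute constant $c_1$ such that plain IHT converges to $M$ at asymptotic rate $1-\sigma^2$ whenever $\|Y^{(0)}-M\|<\sigma^2\sigma_r/c_1$.*

The accelerated iteration of [1], called NAG-IHT, is

$$X^{(k)}=\mathcal P_r(Y^{(k-1)}),\qquad Y^{(k)}=\mathcal P_{M,\mathcal S}\big(X^{(k)}+\beta_k(X^{(k)}-X^{(k-1)})\big). \tag{2}$$

**Theorem 2.** *(Restated from [1, Theorem 3]) If $\sigma>0$ and $\beta_k=\frac{1-\sigma}{1+\sigma}$, then (2) converges to $M$ at asymptotic rate $1-\sigma$ from some neighborhood of $M$. No constant momentum gives a better rate.*

Tuning further parameters helps. This has been done for the heavy ball method [7] and for Euclidean and Riemannian Nesterov steps [8]. For general pairs of manifolds, over-relaxed projections reach the rate $(1-\sigma)/(1+\sigma)$ [9], and Chebyshev acceleration is analyzed in [10]. These guarantees use spectral information at the solution, and none of their rates is smaller than $\rho$.

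### 3.2. Tangent-space methods for MCP

Suppose $M$ is incoherent and each entry is sampled with a large enough probability $p$. Then $\sigma$ is of order $\sqrt p$, and Riemannian methods converge from a radius of order $\sqrt p\,\sigma_r$ [11, 12]. For example, [12] proves the radius $\sqrt p\,\sigma_r/128$ for gradient descent. Gauss–Newton methods converge quadratically when their linear subproblems are solved exactly [12, 13].

Outside matrix completion, the complexity of Gauss–Newton methods is studied in [14, 15]. Radii of the form "growth divided by curvature" appear in [16] for unaccelerated methods.

Thus the order $\sigma\sigma_r$ and quadratic convergence both have precedents. To our knowledge, the following are new: the sharp constant in the radius, an iteration count with the exact leading term on that whole ball, the same radius for (2), and the two lower bounds for MCP.

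## 4. ACCELERATING MCP-IHT ON THE LARGEST BALL

Both algorithms in this section take a margin $\eta\in(0,1]$, chosen independently of the problem. Their radius of convergence is

$$e_\eta=\frac{\sigma\,\sigma_r}{1+\eta+3\sigma}. \tag{3}$$

This exceeds the radius in Theorem 1 by a factor of order $1/\sigma$. A *cycle* is the run of steps between two restarts, and $Y^{(k)}$ denotes the matrix obtained after $k$ steps in total. If an algorithm stops, its sequence is continued as a constant. Proofs are in the Appendix.

### 4.1. A self-tuned variant of MCP-IHT

Algorithm 1 thresholds only at restarts. Within a cycle it keeps the singular subspaces fixed and takes its step size and momentum from the conjugate gradient (CG) formulas. A step needs only products with the stored singular vectors and one application of the sampling operator.

---

**Algorithm 1** ARCG-IHT. Input: feasible $Y=Y^{(0)}$ and $\eta\in(0,1]$.

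1. Set $X=\mathcal P_r(Y)$ and $\gamma=\sigma_r(X)$. Stop if $X=Y$.
2. Set $Y_0=Y$, $R_0=Y-X$ and $D_0=G_0=[R_0]_{\mathcal S^c}$.
3. **For** $j=0,1,\dots$
   - $Y_{j+1}=Y_j-\dfrac{\|G_j\|^2}{\|\mathcal N_XD_j\|^2}D_j$ and $R_{j+1}=\mathcal N_XY_{j+1}$.
   - **If** $16\|Y_{j+1}-Y_0\|^2\ge\eta\gamma\|R_{j+1}\|$, shorten this step to $Y=Z(t)$ and go to 1.
   - $G_{j+1}=[R_{j+1}]_{\mathcal S^c}$ and $D_{j+1}=G_{j+1}+\dfrac{\|G_{j+1}\|^2}{\|G_j\|^2}D_j$.

---

The shortened step is defined by

$$Z(t)=(1-t)Y_j+tY_{j+1},\qquad \nu(t)=(1-t)\|R_j\|+t\|R_{j+1}\|, \tag{4}$$

where $t$ is the smallest root in $(0,1]$ of the quadratic equation $16\|Z(t)-Y_0\|^2=\eta\gamma\nu(t)$.

The algorithm can also be viewed as a truncated Gauss–Newton method, and its ingredients have a history. Restarted CG steps were combined with thresholding in [17]. Cutting the CG path at a boundary is due to Steihaug [18], and weighing a residual against a squared step appears in [19]. Our Lemma 3 is a relative of Hanke's monotonicity result for truncated CG [20].

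**Theorem 3 (main result).** *Let $\sigma>0$ and $\|Y^{(0)}-M\|\le e_\eta$. Then Algorithm 1 is well defined, and no iterate is farther from $M$ than $Y^{(0)}$. For every $\epsilon\in(0,1)$, we have $\|Y^{(k)}-M\|\le\epsilon\|Y^{(0)}-M\|$ for all*

$$k\ \ge\ \frac{\log(1/\epsilon)}{\log(1/\rho)}+C_\eta\,\frac{\ell}{\sigma}\,\log\log\frac4\epsilon . \tag{5}$$

*Here $C_\eta$ depends only on $\eta$, and the first term is zero if $\rho=0$. This accuracy is reached with at most $C_\eta\log\log(4/\epsilon)$ SVDs. Moreover, on each fixed problem, $\|Y^{(k)}-M\|^{1/k}\to0$.*

For small $\sigma$, the leading term of (5) is about $\frac{\ell}{2\sigma}\log\frac1\epsilon$, against $\frac1\sigma\log\frac1\epsilon$ in Theorem 2. Neither the dimensions nor $\sigma_1(M)/\sigma_r$ enters the bound.

The radius has a simple explanation. At distance $e$ from $M$, linearizing the rank constraint causes an error of about $e^2/(2\sigma_r)$. The proof of Theorem 1 compares this error with the gain $\sigma^2e$ of one step. We compare it with the residual $d(Y)\ge\sigma e-e^2/(2\sigma_r)$, and this lower bound is the larger of the two exactly when $e<\sigma\sigma_r$.

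### 4.2. A provable restart scheme for NAG-IHT

The radius does not depend on freezing the subspaces. Algorithm 2 is iteration (2) with Nesterov's increasing momentum. It monitors the same loss as the heuristic in [1], but restarts after a fixed relative decrease. Such tests are standard in convex problems with a known optimal value [21].

---

**Algorithm 2** NAG-IHT with a decrease test. Input: feasible $Y=Y^{(0)}$ and $\eta\in(0,1]$.

1. Set $X_0=Y_0=Y$, $t_0=1$ and $f_0=d(Y)^2$. Stop if $f_0=0$.
2. **For** $j=1,2,\dots$
   - $X_j=\mathcal P_r(Y_{j-1})$, $\ f_j=\|[X_j-M]_{\mathcal S}\|^2$ and $t_j=\frac12\big(1+\sqrt{1+4t_{j-1}^2}\big)$.
   - **If** $(1+\eta)f_j\le f_0$, set $Y=\mathcal P_{M,\mathcal S}(X_j)$ and go to 1.
   - $Y_j=\mathcal P_{M,\mathcal S}\big(X_j+\frac{t_{j-1}-1}{t_j}(X_j-X_{j-1})\big)$.

---

**Theorem 4.** *Let $\sigma>0$ and $\|Y^{(0)}-M\|\le e_\eta$. Then no iterate of Algorithm 2 is farther from $M$ than $Y^{(0)}$. For every $\epsilon\in(0,1)$, we have $\|Y^{(k)}-M\|\le\epsilon\|Y^{(0)}-M\|$ for all $k\ge C\eta^{-3/2}\sigma^{-1}\log(2/\epsilon)$, where $C$ is an absolute constant.*

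## 5. LOWER BOUNDS

The first bound applies to every algorithm, whatever its cost.

**Theorem 5.** *For every $\omega>1$ there are a pattern $\mathcal S$, two distinct $4\times4$ matrices $M_\pm$ of rank $2$ that agree on $\mathcal S$, and a feasible $Y^{(0)}$, such that*

$$\|Y^{(0)}-M_\pm\|\le\omega\,\sigma(M_\pm)\,\sigma_r(M_\pm).$$

*The numbers $\sigma(M_\pm)$ are positive and can be taken arbitrarily small.*

A method receives the same input on these two problems, so it fails on one of them. Hence the radius $\omega\sigma\sigma_r$ cannot be guaranteed for any $\omega>1$, while $e_\eta/(\sigma\sigma_r)\to1$ as $\sigma,\eta\to0$.

The second bound counts only applications of the sampling operator.

**Definition 4.** A linear space of $m\times n$ matrices is *closed* if it contains $Z_1Z_2^TZ_3$ whenever it contains $Z_1,Z_2,Z_3$. Let $\mathcal V_0$ be the smallest closed space containing $M_{\mathcal S}$ and $Y^{(0)}$. Let $\mathcal V_{k+1}$ be the smallest closed space containing $Z$ and $Z_{\mathcal S}$ for all $Z\in\mathcal V_k$.

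Projectors onto singular subspaces of $Z$ are polynomials in $ZZ^T$ or $Z^TZ$. A closed space is therefore stable under $\mathcal P_r$ (wherever it is unique), under soft thresholding, and under $(X,Z)\mapsto\mathcal N_XZ$. So $Y^{(k)}\in\mathcal V_k$ for Algorithms 1 and 2, and for IHT with any step sizes and momenta, even ones chosen with knowledge of $M$.

**Theorem 6.** *Let $0<\sigma<\ell<1$, $k\ge0$ and $\zeta>0$. There is a completion problem with these values of $\sigma$ and $\ell$ for which $Y^{(0)}=M_{\mathcal S}$ satisfies $0<\|Y^{(0)}-M\|\le\zeta\sigma_r$ and*

$$\|Z-M\|\ge\rho^{k+1}\|Y^{(0)}-M\|\qquad\text{for all }Z\in\mathcal V_k .$$

In the worst case, then, $\log(1/\epsilon)/\log(1/\rho)-1$ steps are necessary, and the leading term of (5) is exact. The size of the hard problem grows with $k$, so this is consistent with superlinear convergence on each fixed problem.

## 6. CONCLUSION AND FUTURE WORK

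Under the hypothesis $\sigma>0$ alone, one method attains the optimal rate and the asymptotically optimal radius without knowing $\sigma$. NAG-IHT attains the same radius once it is restarted on a decrease of the loss. We have not determined the best radius for $\sigma$ near $1$, or whether the $\log\log$ factor in (5) is needed. The analysis assumes exact arithmetic and noiseless entries, and it does not cover the restart-on-increase rule of [1].

## APPENDIX

Both algorithms commute with scaling, so in Appendices A–C we take $\sigma_r=1$. For $0\le e\le e_\eta$, put

$$c=\frac1{1-3e},\qquad b=\frac{ce^2}{2}.$$

From (3) and $\sigma\le1$ we get

$$e<\tfrac14,\qquad \tfrac12e^2\le b\le2e^2,\qquad (1+\eta)ce\le\sigma. \tag{6}$$

### A. Geometry of the rank constraint

**Lemma 1.** *Let $X$ have rank $r$ and $\gamma=\sigma_r(X)$. For any $Z$, put $u=\|\mathcal N_XZ\|$ and $w=\|\mathcal T_X(Z-X)\|$. Then*

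$$\gamma-\sqrt{(\gamma-u)^2+w^2}\ \le\ d(Z)\ \le\ u+\frac{w^2}{2\gamma}.$$

*Proof.* Choose $W$ in the range of $\mathcal N_X$ with $\|W\|=\gamma$ and $\mathcal N_XZ=(u/\gamma)W$. Since $\|W\|_2\le\gamma$, we have $d(X+W)=\gamma$. The lower bound follows because $d$ is 1-Lipschitz and $\|Z-X-W\|^2=(\gamma-u)^2+w^2$.

For the upper bound, write $X=U\Sigma V^T$ and $\Delta=\mathcal T_X(Z-X)$. Put $L=\Delta V\Sigma^{-1}$ and $K=U^T\Delta(I-VV^T)$. The matrix

$$(U+L)(\Sigma V^T+K)=X+\Delta+LK$$

has rank at most $r$ and differs from $Z$ by $\mathcal N_XZ-LK$. Finally, $\|LK\|\le\|\Delta V\|\,\|\Delta(I-VV^T)\|/\gamma\le w^2/(2\gamma)$. ∎

**Lemma 2.** *Every feasible $Z$ satisfies*

$$d(Z)\ge\phi(\|Z-M\|),\qquad\text{where }\ \phi(\xi)=\sigma\xi-\xi^2/2. \tag{7}$$

*Now let $\|Y-M\|\le e\le e_\eta$. Then $X=\mathcal P_r(Y)$ is unique, $\gamma=\sigma_r(X)\in[\frac34,\frac54]$, and*

$$d(Z)\le\|\mathcal N_XZ\|+\frac{\|Z-Y\|^2}{2\gamma}\qquad\text{for all }Z, \tag{8}$$

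$$\|\mathcal N_XZ\|\le d(Z)+\frac c2\|Z-Y\|^2\qquad\text{if }\|Z-M\|\le e. \tag{9}$$

*Moreover, the singular values of $A=\mathcal N_X|_{\mathcal U}$ lie in $[\sigma-4e,\ \ell+4e]\cup\{1\}$.*

*Proof.* Apply Lemma 1 at $M$ with $\xi=\|Z-M\|$. Here $u\ge\sigma\xi$ and $u^2+w^2=\xi^2$. Thus $d(Z)\ge1-\sqrt{1-2u+\xi^2}\ge u-\xi^2/2$, which gives (7).

Weyl's inequality gives $|\gamma-1|\le e$ and $\sigma_{r+1}(Y)\le e$, so $X$ is unique. Since $\mathcal T_X(Y-X)=0$, Lemma 1 at $X$ has $w\le\|Z-Y\|$. This proves (8).

If $\|Z-M\|\le e$, then $d(Z)\le e<\gamma$ and $u\le d(Y)+\|Z-Y\|\le3e$. Rearranging and squaring the lower bound in Lemma 1 gives

$$(u-d(Z))\,(2\gamma-u-d(Z))\le w^2 .$$

The second factor is at least $2-6e=2/c$, which proves (9).

Next, $\|(I-UU^T)M\|_2\le\sigma_{r+1}(Y)+e\le2e$. Hence the projectors onto the column spaces of $X$ and $M$ differ by at most $2e$ in operator norm. The same holds for the row spaces, so $\|\mathcal N_X-\mathcal N_M\|_2\le4e$. The singular values of $A$ therefore lie in $[\sigma-4e,\ell_1+4e]$.

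Suppose that $A^*AZ=\lambda Z$ with $Z\in\mathcal U$, $\|Z\|=1$ and $\lambda<1$. Then $[\mathcal T_XZ]_{\mathcal S^c}=(1-\lambda)Z$ and $\|\mathcal T_XZ\|^2=1-\lambda$. It follows that $\|[\mathcal T_XZ]_{\mathcal S}\|^2=\lambda\|\mathcal T_XZ\|^2$, so $\sqrt\lambda\le\ell_2+4e$. ∎

Taking $e=0$ shows that $\sigma\le\ell$ when $\sigma<1$. If $\sigma=1$, every tangent matrix at $M$ is supported on $\mathcal S$, and $\ell=1$.

### B. Proof of Theorem 3

Consider a cycle that starts at $Y_0$ with $e=\|Y_0-M\|\in(0,e_\eta]$. By (7), $R_0\ne0$. By (9), the number $\delta=\|\mathcal N_XM\|$ satisfies $\delta\le b$.

Regard $A$ as a map from $\mathcal U$ to the range of $\mathcal N_X$, so that $A^*R=R_{\mathcal S^c}$. The cycle runs CG on the problem of minimizing $\|\mathcal N_XY\|^2$ over feasible $Y$. We use these standard properties of CG [22]:

- Step $j$ is well defined if $G_j\ne0$, and an uninterrupted run reaches a minimizer within $mn$ steps.
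- $\|R_j\|=\min\{\|p(AA^*)R_0\|:\deg p\le j,\ p(0)=1\}$.
- $\langle R_i,R_j\rangle=\|R_j\|^2$ for $i\le j$, which is the optimality condition for this minimum.

**Lemma 3.** *Let $Z=Z(t)$ and $\nu=\nu(t)$ be as in (4), with $t\in[0,1]$. If $\nu>\delta$, then*

$$\|Z-M\|^2\le e^2-(1-\delta^2/\nu^2)\,\|Z-Y_0\|^2 .$$

*Proof.* All step sizes and momenta are nonnegative. Hence $Y_0-Z=A^*W$ for some $W=\sum_{i\le j}\mu_iR_i$ with $\mu_i\ge0$. Put $q=\sum_i\mu_i$ and $s=\langle W,R_0\rangle=\sum_i\mu_i\|R_i\|^2$. The residual norms decrease, so

$$\|W\|^2=\sum_{i,i'}\mu_i\mu_{i'}\|R_{\max(i,i')}\|^2\le qs .$$

We also have

$$\|Y_0-Z\|^2=\langle W,R_0-\mathcal N_XZ\rangle=s-q\big((1-t)\|R_j\|^2+t\|R_{j+1}\|^2\big)\le s-q\nu^2,$$

$$\langle Y_0-Z,\,Y_0-M\rangle=\langle W,R_0-\mathcal N_XM\rangle\ge s-\delta\sqrt{qs}.$$

Therefore

$$e^2-\|Z-M\|^2\ \ge\ s-2\delta\sqrt{qs}+q\nu^2\ \ge\ (1-\delta^2/\nu^2)\,s .$$

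Since $s\ge\|Y_0-Z\|^2$, the lemma follows. ∎

**Step 1: the error does not exceed its value at the start of the cycle.** Call a point $Z$ of the form (4) *admissible* if $\Delta=Z-Y_0$ satisfies $16\|\Delta\|^2\le\eta\gamma\nu$. Every iterate of the cycle is admissible, including the shortened one. We claim that an admissible point, with $\xi=\|Z-M\|$, satisfies

$$\nu\ge(1+\eta/2)\,b,\qquad \xi^2\le e^2-\frac\eta2\|\Delta\|^2,\qquad \nu\ge\frac{\sigma\xi}3. \tag{10}$$

Since $\|\mathcal N_XZ\|\le\nu$, inequalities (7) and (8) give

$$(1+\eta/32)\,\nu\ \ge\ \phi(\xi)=\frac{e^2}2+(\sigma-e)\xi-\frac{(\xi-e)^2}2. \tag{11}$$

Suppose first that $\|\Delta\|\le e/2$. Then $\xi\ge e/2$, and $(\xi-e)^2/2\le\|\Delta\|^2/2\le5\eta\nu/128$. By (11) and (6),

$$(1+\eta/8)\,\nu\ge\sigma e/2\ge(1+\eta)\,b .$$

If instead $\|\Delta\|>e/2$, admissibility gives $\nu\ge4e^2/(\eta\gamma)\ge\frac85b$. In both cases the first claim in (10) holds.

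The second claim follows from Lemma 3, because $1-(1+\eta/2)^{-2}\ge\eta/2$ on $(0,1]$. In particular $\xi\le e\le\sigma$, so $\phi(\xi)\ge\sigma\xi/2$, and (11) gives the third claim.

An iterate $Y_j$ that does not trigger a restart has $\|R_j\|>\delta$ by (10). It is therefore not a minimizer, and $G_j\ne0$. So the cycle is well defined and ends within $mn$ steps. The root $t$ exists by continuity.

**Step 2: the number of cycles.** At the restart point, $\|\Delta\|^2=\eta\gamma\nu/16\ge\eta\sigma\xi/64$. Let $\sigma\theta_i$ be the error at the start of cycle $i$, and put $a=\eta^2/128$. Then $\theta_0<1$, and (10) gives

$$\theta_{i+1}^2+a\,\theta_{i+1}\le\theta_i^2. \tag{12}$$

Call cycle $i$ *early* if $\theta_i>a/3$, and *late* otherwise. If $\theta_{i+1}>a/3$, then (12) gives $\theta_i\ge\theta_{i+1}+a/3$. So there are at most $3/a$ early cycles.

Inequality (12) also gives $\theta_{i+1}\le\theta_i^2/a$. If $i_0$ is the first late cycle, then for $i\ge i_0$,

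$$\theta_i/a\le3^{-2^{i-i_0}},\qquad \theta_{i+1}\le3^{-2^{i-i_0}}\theta_0 .$$

Let $I$ be the last cycle with $\theta_I>\epsilon\theta_0$. It follows that $I+1=O(\log\log(4/\epsilon))$. Here and in the rest of this proof, implied constants depend only on $\eta$. This bounds the number of SVDs. Since a cycle has at most $mn$ steps, the doubly exponential decay also gives $\|Y^{(k)}-M\|^{1/k}\to0$.

**Step 3: the length of a cycle.** Put $\theta=e/\sigma$, and let $Y_j$ be an iterate that does not trigger a restart. Define a polynomial $F_N$ of degree $N$ by

$$F_N(25\ell^2\sin^2\psi)=\frac{\sin((2N+1)\psi)}{(2N+1)\sin\psi}.$$

Then $F_N(0)=1$. On $[0,25\ell^2]$ we have $|F_N|\le1$ and $\sqrt\lambda\,|F_N(\lambda)|\le5\ell/(2N)$. Note that $\ell+4e\le5\ell$.

Let $g$ be a polynomial with $g(0)=1$ and $|g|\le1$ on $[0,(\ell+4e)^2]$. Let $\bar g$ bound $|g|$ on the eigenvalues of $A^*A$ other than $1$. By Lemma 2, the polynomial $p(\lambda)=(1-\lambda)F_N(\lambda)g(\lambda)$ has modulus at most $1$ on the spectrum of $AA^*$. Since $R_0=A(Y_0-M)+\mathcal N_XM$, for $j\ge1+N+\deg g$ we obtain

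$$\|R_j\|\le\delta+\frac{5\ell e}{2N}\,\bar g .$$

By (10), $\|R_j\|-\delta\ge\eta\|R_j\|/3$. Using (10) again for the lower bound,

$$\max\Big\{\frac{e^2}2,\ \frac{\sigma\|Y_j-M\|}3\Big\}\le\|R_j\|\le\frac{15\,\ell e}{2\eta N}\,\bar g. \tag{13}$$

With $g=1$ and $N=j-1$, this gives $j\le1+15\ell/(\eta\theta\sigma)$. So the early cycles take $O(\ell/\sigma)$ steps in total.

In a late cycle, $\theta\le1/384$. Take $N=\lceil48\ell/(\eta\sigma)\rceil$. Let $g$ be the Chebyshev polynomial of degree $h$ for the interval $[(\sigma-4e)^2,(\ell+4e)^2]$, scaled so that $g(0)=1$. We may then take $\bar g=2\tilde\rho^{\,h}$, where

$$\tilde\rho=\frac{\ell-\sigma+8e}{\ell+\sigma}=\rho+4\theta(1-\rho).$$

Now (13) yields

$$\max\{\theta,\ \|Y_j-M\|/e\}<\tilde\rho^{\,h}\qquad\text{for } j=1+N+h,\ h\ge0. \tag{14}$$

**Step 4: summation.** For the late cycles up to $I$, define

$$\tau_i=\log\frac1{\theta_i}\quad(i<I),\qquad \tau_I=\min\Big\{\log\frac1{\theta_I},\ \log\frac{\theta_I}{\epsilon\theta_0}\Big\}.$$

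By (14), a late cycle $i<I$ has at most $N+2+\tau_i/\log(1/\tilde\rho_i)$ steps. If cycle $I$ is late, then after the corresponding number of steps it has either ended or all of its remaining iterates have error at most $\epsilon\sigma\theta_0$. By Step 1, the iterates of all later cycles have this accuracy too.

We claim that

$$\frac{\tau_i}{\log(1/\tilde\rho_i)}\le\frac{\tau_i}{\log(1/\rho)}+\frac{4\ell}\sigma. \tag{15}$$

If $\rho\le\sqrt{\theta_i}$, then $\tilde\rho_i\le\theta_i^{1/4}$, and the left side is at most $4$. Otherwise,

$$\log(\tilde\rho_i/\rho)\le4\sqrt{\theta_i}\,(1-\rho)\le4\sqrt{\theta_i}\,\log(1/\rho),$$

so the left side is at most $(1+8\sqrt{\theta_i})\,\tau_i/\log(1/\rho)$. Then (15) follows from $\sqrt{\theta_i}\,\tau_i\le1$ and $\log(1/\rho)\ge2\sigma/\ell$.

Finally, (12) gives $\tau_i\le\log(\theta_i/\theta_{i+1})+\log(1/a)$ for $i<I$. The sum telescopes:

$$\sum_i\tau_i\le\log(1/\epsilon)+I\log(1/a).$$

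The total number of steps is therefore at most $\log(1/\epsilon)/\log(1/\rho)+O\big((I+1)\,\ell/\sigma\big)$, which is (5). ∎

### C. Proof of Theorem 4

We use the potential of [23], shifted by $b^2$ to absorb the curvature. Consider a cycle with $e=\|Y_0-M\|\in(0,e_\eta]$. By (6) and (7),

$$\sqrt{f_0}\ge\phi(e)\ge(1+2\eta)\,b .$$

So every step $j\ge1$ that does not trigger a restart satisfies

$$f_j-b^2>f_0\Big(\frac1{1+\eta}-\frac1{(1+2\eta)^2}\Big)\ge\frac{\eta f_0}3. \tag{16}$$

Put $B_j=\mathcal P_{M,\mathcal S}(X_j)$ and $Z_j=t_jY_j-(t_j-1)B_j$, and note that $d(B_j)\le\sqrt{f_j}$. We show by induction that, until the restart, $B_j$ and $Z_j$ lie within distance $e$ of $M$ and

$$\Phi_j:=\|Z_j-M\|^2+t_j(t_j-1)(f_j-b^2)\le e^2 .$$

This holds for $j=0$. Assume it holds for $j$. Then $Y_j$ is also within $e$ of $M$, since it is a convex combination of $B_j$ and $Z_j$. Write

$$t=t_j,\qquad R=Y_j-X_{j+1},\qquad G=R_{\mathcal S^c},\qquad \mathcal N=\mathcal N_{X_{j+1}} .$$

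Then $B_{j+1}=Y_j-G$, $\ \mathcal NY_j=R$ and $\|R\|^2=\|G\|^2+f_{j+1}$.

*Case 1: step $j+1$ does not restart.* The momentum rule gives $Z_{j+1}=tB_{j+1}-(t-1)B_j=Z_j-tG$. Put $Q=\mathcal N\big((t-1)B_j+M\big)$. Since $Z_j-M\in\mathcal U$,

$$\langle G,Z_j-M\rangle=\langle R,Z_j-M\rangle=t\|R\|^2-\langle R,Q\rangle .$$

Hence

$$\|Z_{j+1}-M\|^2+t^2f_{j+1}=\|Z_j-M\|^2-t^2\|R\|^2+2t\langle R,Q\rangle\le\|Z_j-M\|^2+\|Q\|^2. \tag{17}$$

Applying (9) to $B_j$ and to $M$ gives

$$\|Q\|\le(t-1)\sqrt{f_j}+\frac c2\Big[(t-1)\|B_j-Y_j\|^2+\|Y_j-M\|^2\Big].$$

The bracket equals $(1-\frac1t)\|B_j-M\|^2+\frac1t\|Z_j-M\|^2$, which is at most $e^2$. By Cauchy–Schwarz,

$$\|Q\|^2\le\big((t-1)\sqrt{f_j}+b\big)^2\le t(t-1)f_j+tb^2 .$$

Since $t_{j+1}(t_{j+1}-1)=t^2$, inequality (17) now gives $\Phi_{j+1}\le\Phi_j$. By (16), $\|Z_{j+1}-M\|\le e$. The same bound holds for $B_{j+1}$, which is a convex combination of $B_j$ and $Z_{j+1}$. This completes the induction.

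We also obtain $t_j^2\le3e^2/(\eta f_0)$. Since $t_j\ge(j+2)/2$ and $f_0\le e^2$, the cycle has at most $\sqrt{12/\eta}\;e/\sqrt{f_0}$ steps.

*Case 2: step $j+1$ restarts.* Put $\xi=\|B_{j+1}-M\|$. The computation in (17), with $1$ in place of $t$ and $Y_j$ in place of $Z_j$, gives

$$\xi^2+f_{j+1}\le\|Y_j-M\|^2+\|\mathcal NM\|^2\le e^2+b^2 .$$

Suppose $\xi>e$. Then $f_{j+1}<b^2$ and $\xi\le e+b$. Also $e+b\le2\sigma-e$, because $2\sigma-2e\ge2(c-1)e=6ce^2\ge b$. On the interval $[e,2\sigma-e]$ we have $\phi\ge\phi(e)\ge b$. So (7) gives $\sqrt{f_{j+1}}\ge b$, a contradiction. Thus the next cycle starts within $e$ of $M$.

*Counting steps.* Let $e_i$ and $d_i$ be the error and the value of $d$ at the start of cycle $i$. We have

$$e_{i+1}\le e_i,\qquad d_{i+1}\le d_i/\sqrt{1+\eta},\qquad d_i\ge\sigma e_i/2 .$$

So cycle $i$ has at most $\sqrt{12/\eta}\,\min\{e_0/d_i,\ 2/\sigma\}$ steps. Summing a geometric series, the cycles with $d_i\ge\sigma e_0$ take $O(\eta^{-3/2}/\sigma)$ steps in total. After $O(\eta^{-1}\log(2/\epsilon))$ further cycles, each of length $O(\eta^{-1/2}/\sigma)$, we have $d_i\le\epsilon\sigma e_0/2$. Then $e_i\le\epsilon e_0$, and all later iterates keep this accuracy. ∎

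### D. Proof of Theorem 5

For small $t>0$ and $z=\pm t^3$, define

$$F=\begin{pmatrix}z&t\\t^2&t(1-z)\end{pmatrix},\qquad H=\begin{pmatrix}z&-t^2\\t&t(1+z)\end{pmatrix},\qquad M_\pm=\begin{pmatrix}I&H\\F&FH\end{pmatrix}.$$

Both matrices have rank $2$ and $\sigma_r(M_\pm)\ge1$. Observe every entry except the diagonals of $F$ and $H$. The product

$$FH=\begin{pmatrix}z^2+t^2&t^2\\t^2&t^2(1-z^2)-t^4\end{pmatrix}$$

is even in $z$, so $M_+$ and $M_-$ agree on $\mathcal S$. Their midpoint $Y^{(0)}$ is feasible and lies at distance $t^3\sqrt{2+2t^2}$ from each.

Let $E\in\mathcal U$ have blocks $E_F=\operatorname{diag}(x,x')$ and $E_H=\operatorname{diag}(y,y')$. The rows of $[-F\ \ I]$ and of $[-H^T\ \ I]$ span the left and right null spaces of $M_\pm$. Both of these matrices have singular values $1+O(t^2)$. Hence $\|\mathcal N_{M_\pm}E\|=(1+O(t^2))\|J\|$, where

$$J=E_FH+FE_H=\begin{pmatrix}z(x+y)&ty'-t^2x\\tx'+t^2y&t(1+z)x'+t(1-z)y'\end{pmatrix}.$$

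Suppose $\|J\|\le1$. Then $|x+y|\le t^{-3}$. The identity

$$t^2(x-y)=J_{22}-(1+z)J_{21}-(1-z)J_{12}+t^2J_{11}$$

gives $x-y=O(t^{-2})$. The off-diagonal entries of $J$ then give $x',y'=O(t^{-2})$. Therefore $\|E\|^2\le\frac12t^{-6}+O(t^{-4})$, that is,

$$\sigma(M_\pm)\ge\sqrt2\,t^3\,(1-O(t^2)).$$

The choice $x=y=1$, $y'=-x'=t$ shows that $\sigma(M_\pm)=O(t^3)$. Letting $t\to0$ proves the theorem. ∎

### E. Proof of Theorem 6

We embed the classical Chebyshev lower bound for linear equations [24] in a completion problem. The main point is that nonlinear spectral operations cannot leave a chain of Krylov spaces.

**The problem.** Decrease $\zeta$ if necessary so that $w\ell<1$, where $w=\sqrt{1+\zeta^2}$. Let $r=k+2$. Let $\lambda_1,\dots,\lambda_r$ be the extremal points of the Chebyshev polynomial $T_{k+1}$, mapped to $[w^2\sigma^2,w^2\ell^2]$, and let $L_1,\dots,L_r$ be their Lagrange basis. The signs of $L_i(0)$ alternate, so

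$$T:=\sum_i|L_i(0)|=T_{k+1}\Big(\frac{\ell^2+\sigma^2}{\ell^2-\sigma^2}\Big)\le\rho^{-(k+1)} .$$

Define $v\in\mathbb R^r$ by $v_i=\zeta\sqrt{|L_i(0)|/T}$, so that $\|v\|=\zeta$. Put

$$\Lambda=\operatorname{diag}(\lambda_i),\qquad U=\begin{pmatrix}\Lambda^{1/2}\\(I-\Lambda)^{1/2}\end{pmatrix},\qquad M=[\,U\ \ Uv\,]\in\mathbb R^{2r\times(r+1)} .$$

Hide the lower half of the last column. Then $\sigma_r=1$ and $0<\|M_{\mathcal S}-M\|\le\zeta$.

If $E\in\mathcal U$ has hidden part $x\in\mathbb R^r$, then $\|\mathcal N_ME\|^2=x^T\Lambda x/w^2$. So the problem has the prescribed $\sigma$, and $\ell_1=\ell$. The tangent matrix $[\,U\ \ 0\,]$ is supported on $\mathcal S$, so $\ell_2=1$.

**An invariant chain.** Let

$$W_j=\Big\{U\Lambda f(\Lambda)v+\begin{pmatrix}\Lambda^{1/2}g(\Lambda)v\\0\end{pmatrix}:\ \deg f,\ \deg g\le j\Big\},$$

where $f$ and $g$ are polynomials, and let $\Pi_j$ be the orthogonal projector onto $W_j$. We have $U^TW_j=\{\Lambda f(\Lambda)v:\deg f\le j\}$. So the symmetric matrix $UU^T$ maps $W_j$ into itself and commutes with $\Pi_j$. Define

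$$\mathcal L_j=\big\{[\,(\alpha I+K)U\ \ \ y\,]:\ \alpha\in\mathbb R,\ K=\Pi_jK\Pi_j,\ y\in W_j\big\}.$$

For $Z_1,Z_2,Z_3\in\mathcal L_j$, commutation gives $Z_1Z_2^T=\alpha UU^T+K$ for some $\alpha$ and some $K=\Pi_jK\Pi_j$. Then

$$Z_1Z_2^TZ_3=\big[\,(\alpha\alpha_3I+\alpha UU^TK_3+\alpha_3K+KK_3)U\quad\ \alpha UU^Ty_3+Ky_3\,\big]\in\mathcal L_j .$$

Thus $\mathcal L_j$ is closed. Sampling only erases the lower half of $y$, so it maps $\mathcal L_j$ into $\mathcal L_{j+1}$. Also $\mathcal L_j\subseteq\mathcal L_{j+1}$ and $M_{\mathcal S}\in\mathcal L_0$. By induction, $\mathcal V_k\subseteq\mathcal L_k$.

**The bound.** Let $Z\in\mathcal V_k$ have last column $y$. Then

$$\|Z-M\|\ge\|v-U^Ty\|=\|p(\Lambda)v\|$$

for a polynomial $p$ with $p(0)=1$ and $\deg p\le k+1$. By interpolation and Cauchy–Schwarz,

$$1=\sum_iL_i(0)\,p(\lambda_i)\le T\sum_i\frac{v_i^2}{\zeta^2}\,|p(\lambda_i)|\le\frac T\zeta\,\|p(\Lambda)v\| .$$

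Hence $\|Z-M\|\ge\zeta/T\ge\rho^{k+1}\|M_{\mathcal S}-M\|$. ∎
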